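# Erasing Fusion: A Quasi-Polynomial Approximation Scheme for Planar Multilabel Segmentation with Separated Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

Gorelick, Li and Veksler segment $m$ objects with an energy whose infinite terms force background between different objects. Without a shape term, their double expansion algorithm is within a factor $m$ of the optimum. We obtain the factor $1+\varepsilon$ on the 4-connected grid, in quasi-polynomial time, for any number of objects and arbitrary nonnegative appearance costs and boundary weights. The result extends to every graph class that excludes a minor.

The scheme also handles star and compact priors whose penalty exceeds the boundary weights by at most a polylogarithmic factor. It handles the 8-connected grid when the weights in each $2\times2$ block are within such a factor of each other. With unrestricted weights, the 8-connected problem is APX-hard.

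Two shorter results give an additive scheme for a fixed number of symmetric objects, and factor 2 on any graph for objects with shared appearance and no shape term.

## 1 Introduction

Energy minimization is a standard approach to image segmentation, partly because it comes with guarantees. For the Potts model, expansion moves are within a factor 2 of the optimum [6]. Infinite terms remove this guarantee.

Gorelick, Li and Veksler [14] use infinite terms to keep objects apart, so that each can carry a shape prior. Their double expansion move grows one object while erasing parts of others to background. Without the shape term, its approximation factor is the number of objects in the optimum. On arbitrary graphs little more is possible. The energy contains hypergraph labeling, which is hard to approximate below $m-1$ under the Unique Games Conjecture [10, 18]. This leaves the question of what the infinite terms cost on images, and whether any guarantee survives a shape term.

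We show that on planar neighborhood systems the energy has a quasi-polynomial approximation scheme (Theorem 3.3). The number of objects is part of the input, and soft star and compact priors of bounded relative strength are allowed. We know of no earlier approximation scheme for this energy.

Cutting the image into tiles does not work. A seam may cost far more than the optimum. Moreover, a conflict across a seam must be repaired with background, whose own boundary has a cost, so the repair can spread.

We instead solve two overlapping parts separately and erase the pixels on which they disagree. We call this *erasing fusion*. The main step finds overlaps on which the labels of polylogarithmically many pixels coordinate the two parts almost perfectly.

The closest techniques are the low-treewidth embeddings of minor-free metrics [9, 8, 16], which build on Arora's portals [4]. We borrow their use of one portal per cluster in a hierarchy. We pass from distances to cuts as in [20, 3], and adapt the random partition of [7] and the separator argument of [2, 19]. Those embeddings reroute individual edges, which cannot pay for a violated infinite term. Our additions are the fusion step and a hierarchy that prices erasure. Also related are the scheme for planar edge multiway cut [5], and the exact algorithm of [13] for a fixed number of stars with unary costs only.

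The result concerns approximability, and the running time is not practical. Hard star and compact priors are not covered. For the symmetry prior we prove only an additive bound.

## 2 Energy

Let $\mathcal P$ be a set of $n$ pixels and $\{0,\dots,m\}$ the labels, with 0 for background. The energy of [14] is

$$f(\mathbf x)=\sum_p u_p(x_p)+\sum_{pq\in\mathcal N}v_{pq}(x_p,x_q)+f^s(\mathbf x).\tag{1}$$

The term $v_{pq}$ is 0 for equal labels, $w_{pq}$ if exactly one label is 0, and $\infty$ otherwise. The shape term is $f^s$. Unary costs lie in $[0,\infty]$, so scribbles are allowed. Finite costs are rational, and we assume that the minimum $f^*$ is finite.

We work with a more general form. Let $\mathcal C$ be a family of *cliques*, each a set of between 2 and $r$ pixels, and let $\kappa\ge1$ be an integer. A *separation energy with ratio $\kappa$* is

$$f(\mathbf x)=\sum_p u_p(x_p)+\sum_{C\in\mathcal C}\psi_C(\mathbf x_C),\tag{2}$$

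where all terms are given as tables and, for some finite $w_C\ge0$,

$$\psi_C(\mathbf x_C)\ \begin{cases}=0&\text{if }\mathbf x_C\text{ is constant},\\ =\infty&\text{if }\mathbf x_C\text{ contains two different objects},\\ \in[w_C,\kappa w_C]&\text{otherwise.}\end{cases}\tag{3}$$

Pixels are *adjacent* if they share a clique. The *incidence graph* joins each clique to its pixels. We assume that it has no $K_h$ minor. Throughout, $h$ and $r$ are constants.

### 2.1 Neighborhood Systems

For the 4-neighborhood, take the edges as cliques. Without a shape term, $\kappa=1$ for arbitrary weights.

For the 8-neighborhood on a rectangular image, take the $2\times2$ blocks. Each block receives its diagonal terms, and each side term is shared equally among the blocks containing it. A block with one object and background has at least two cut sides. Its cost therefore lies between its smallest weight and six times its largest.

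Both incidence graphs are planar.

### 2.2 Star and Compact Priors

Both priors are sums of terms $K[x_q=i,\ x_p\ne i]$, over a set of ordered pairs of neighbors in $\mathcal N$ for each object $i$. Add each term to one clique containing its pair. This adds nothing to a constant labeling of the clique, and at most $12K$ to a labeling with one object. Thus form (3) is preserved, with a larger $\kappa$.

### 2.3 Symmetry Prior

Object $i$ has a reflection $\sigma_i$ in a rational line of any direction, and a set $\mathcal S^i$ of disjoint pixel pairs $\{p,q\}$ with $\|\sigma_ip-q\|\le2$. A pair costs $K\in[0,\infty]$ if exactly one of its pixels has label $i$. These terms are not local, and we treat them separately in Section 4.

## 3 Optimization

**Optimization with Double Expansion:** A double expansion installs one object at a time. A background region that the optimum shares among many objects may therefore be too expensive for any single move. We keep the erasing step of that move, but use it to join solutions containing many objects.

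**Optimization with Erasing Fusion:** A *split* consists of:

- a partition $\mathcal P=A\cup B\cup Z$ in which no clique meets both $A$ and $B$;
- a partition of the overlap $Z$ into *cells*;
- a *port* in $\mathcal P$ for each cell, where many cells may share a port.

For $q\in Z$, let $\pi(q)$ be the port of its cell. Let $\mathcal G$ be the set of cliques contained in a single cell. Put

$$c_q=u_q(0)+\kappa\sum_{C\ni q,\ C\notin\mathcal G}w_C.$$

Let $\bar\psi_C$ be the term of form (3) whose third case always equals $\kappa w_C$. For a labeling $\lambda$ of the ports, define

$$P_\lambda(\mathbf y)=\sum_{q\in Z}c_q[y_q\ne\lambda_{\pi(q)}]+\sum_{C\in\mathcal G}\bar\psi_C(\mathbf y_C).$$

The energy $f_A$ on $A\cup Z$ is $P_\lambda$ plus all terms of $f$ contained in $A\cup Z$. The energy $f_B$ on $B\cup Z$ is $P_\lambda$ plus all remaining terms of $f$. Both are separation energies with ratio $\kappa$, and their incidence graphs are subgraphs of the original.

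The *fusion* of $\mathbf y$ on $A\cup Z$ and $\mathbf y'$ on $B\cup Z$ assigns background to $D=\{q\in Z:y_q\ne y'_q\}$ and keeps all other labels.

**Lemma 3.1** *(a) The fusion has energy at most $f_A(\mathbf y)+f_B(\mathbf y')$.*

*(b) If $f(\mathbf x)<\infty$ and $\lambda$ agrees with $\mathbf x$, then $f_A(\mathbf x)+f_B(\mathbf x)=f(\mathbf x)+\mathrm{err}(\mathbf x)$, where*

$$\mathrm{err}(\mathbf x)=2\sum_{q\in Z}c_q[x_q\ne x_{\pi(q)}]+2\kappa\sum_{C\in\mathcal G}w_C[\mathbf x_C\text{ is not constant}].$$

*Proof.* Part (b) follows from the definitions. For (a), assume that the right side is finite. Terms of $f$ that avoid $D$ keep their values.

Each $q\in D$ differs from its port label in at least one of $\mathbf y,\mathbf y'$. So the right side contains $c_q$, whose first summand pays for $u_q(0)$.

Consider a clique $C$ that meets $D$. Its new labeling arises by erasing pixels of a finite-cost labeling, so it costs at most $\kappa w_C$. If $C\notin\mathcal G$, this is paid by $c_q$ for any $q\in C\cap D$. If $C\in\mathcal G$ and $C\subseteq D$, its new cost is 0. If $C\in\mathcal G$ and $C\not\subseteq D$, then $\mathbf y$ and $\mathbf y'$ cannot both be constant on $C$, and one copy of $\bar\psi_C$ pays. ∎

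**Choosing the Split:** We need a split with small error on the unknown optimum. The next statement, proved in Supplement A, gives a short list that serves all labelings at once.

**Proposition 3.2** *Suppose that $n\ge2$, the incidence graph is connected, and all $u_p(0)$ and $w_C$ are integers at most $W$, with $w_C\ge1$. For $\delta\in(0,1]$ there is $k=O(\kappa^2\delta^{-2}\log^6(nW))$ such that one can compute, in polynomial time, a list of $n^{O(1)}$ splits with these properties:*

1. *Each split has at most $k$ ports, $|A|,|B|\le 2n/3$ and $|Z|\le n/16+k$.*
2. *For every $\mathbf x$ of finite energy, some split has $\mathrm{err}(\mathbf x)\le5\delta f(\mathbf x)$.*

The algorithm treats connected components separately. If $n\le16k$, it uses exhaustive search. Otherwise it tries every listed split and every $\lambda$, solves $f_A$ and $f_B$ recursively, and returns the best fusion.

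**Theorem 3.3** *Fix $h$ and $r$. Let $f$ be a separation energy with ratio $\kappa$, cliques of size at most $r$ and a $K_h$-minor-free incidence graph. For $\varepsilon\in(0,1]$, put $N=2n\kappa/\varepsilon$. A labeling with $f(\mathbf x)\le(1+\varepsilon)f^*$ can be computed deterministically in time*

$$(m+1)^{O(\kappa^2\varepsilon^{-2}\log^{15}N)}\cdot\mathrm{poly}(\text{input size}).$$

*Proof.* We first round the costs. Let $M$ be the number of terms and $\Theta=\lceil5M^2/\varepsilon\rceil$. By trying all table entries, guess the largest term value $\tau$ of an optimum $\mathbf x^*$. Apply

$$t\mapsto1+\big\lfloor\min\{tM/(\varepsilon\tau),\Theta\}\big\rfloor$$

to all unary entries, all entries of the third kind in (3), and all $w_C$. Here $0/0=0$, and $t/0=\infty$ for $t>0$. The new energy $f'$ still has ratio $\kappa$, since $\kappa$ is an integer.

If $\tau>0$, then $\tau\le f^*\le M\tau$ gives

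$$f'(\mathbf x^*)\le(1+\varepsilon)Mf^*/(\varepsilon\tau)\le2M^2/\varepsilon.$$

A $(1+\varepsilon)$-approximation for $f'$ therefore uses no entry capped at $\Theta$, and has original energy at most $(1+\varepsilon)^2f^*$. If $\tau=0$, then $f'(\mathbf x^*)\le M$, and such an approximation has original energy 0. After rescaling $\varepsilon$, it suffices to treat $f'$.

Run the algorithm with $t=\lceil\log_{5/4}(2n)\rceil$ and $\delta=\varepsilon/(10t)$. When $n>16k$, both subproblems have at most $4n/5$ pixels, so the depth is at most $t$. Initially $W=N^{O(1)}$, and each level multiplies $W$ by $N^{O(1)}$. Thus $\log W=O(\log^2N)$ throughout, and one value $k=O(\kappa^2\varepsilon^{-2}\log^{14}N)$ serves every call. Each call makes $n^{O(1)}(m+1)^k$ recursive calls, which gives the time bound.

In any call, take the split that Proposition 3.2 provides for the optimum of that call, and let $\lambda$ agree with this optimum. By Lemma 3.1(b), the minima of the two subproblems sum to at most $1+5\delta$ times the minimum of the call. Lemma 3.1(a) and induction give the factor $(1+5\delta)^t\le e^{\varepsilon/2}\le1+\varepsilon$. ∎

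## 4 Applications

Sections 2.1 and 2.2 give the following, with $\kappa=\lceil18\kappa_0\rceil$.

**Corollary 4.1** *Let $\kappa_0\ge1$ be polylogarithmic in $n$. Energy (1) has a quasi-polynomial approximation scheme, for any number of objects, if both conditions hold:*

1. *$\mathcal N$ is the 4-neighborhood, or it is the 8-neighborhood and the weights in each $2\times2$ block are within a factor $\kappa_0$.*
2. *There is no shape term, or there is a star or compact prior as in Section 2.2 with $K\le\kappa_0w_{pq}$ for all $pq\in\mathcal N$.*

Theorem 3.3 also covers higher-order Potts terms of unbounded size, when their incidence graph excludes a minor. Represent each term by an extra pixel, joined to its variables by edges of weight 0. This pixel pays the weight of the term for background, and the original variables may not take background.

The remaining statements are proved in Supplements B–D. The first shows that the 8-neighborhood needs some condition on the weights.

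**Proposition 4.2** *With the 8-neighborhood and unrestricted positive weights, minimizing (1) is APX-hard for three objects and no shape term.*

For the symmetry prior, the error is measured against the total background and boundary weight.

**Theorem 4.3** *Fix $m$ and $\varepsilon>0$. Consider (1) with the 4- or 8-neighborhood and the prior of Section 2.3, with any $K\in[0,\infty]$. Suppose that $E_0=\sum_pu_p(0)+\sum_{pq}w_{pq}$ is finite. A randomized algorithm with polynomial expected time returns $\mathbf x$ with $\mathbb E f(\mathbf x)\le f^*+\varepsilon E_0$.*

In the motivating example of [14], the objects share one appearance model. Without a shape term, this case needs no planarity.

**Theorem 4.4** *Consider (1) on any graph, with no shape term. Suppose that each pixel either is a scribble, forced to one object at zero cost, or has $u_p(1)=\dots=u_p(m)$. Then a 2-approximation can be computed in polynomial time.*

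## 5 Conclusions

The infinite terms that separate objects do not prevent an approximation scheme on planar neighborhood systems, even with soft star or compact priors of bounded relative strength. Erasure to background lets independently computed solutions be joined at small cost. We have not obtained a polynomial running time in Theorem 3.3, and that is the natural next question.

## Supplementary Material

### A Proof of Proposition 3.2

The only external result used here is Mader's theorem [17]: there is $g=g(h)\ge1$ such that every simple $K_h$-minor-free graph on $s$ vertices has at most $gs$ edges.

#### A.1 Lengths and Loads

There are two kinds of *resources*:

- A clique $C$ has capacity $w_C$ and indicator $s_C=[\mathbf x_C\text{ is not constant}]$.
- A pixel with $u_p(0)>0$ has capacity $u_p(0)$ and indicator $s_p=[x_p=0]$.

Then

$$\sum_a\mathrm{cap}(a)s_a(\mathbf x)\le f(\mathbf x).\tag{4}$$

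Give the resources lengths $\ell_a>0$, and put $\Lambda=\sum_a\mathrm{cap}(a)\ell_a$. Let $b_p$ be the least value of $\ell_{C_1}+\dots+\ell_{C_j}+\ell_q$ over chains of $j\ge0$ cliques leading from $p$ to a resource pixel $q$. Put $b_p=\infty$ if there is no such chain. If $x_p=0$, then some resource of any such chain, counting $q$, has indicator 1.

Give an adjacent pair $p,q$ the length

$$\min\Big\{b_p+b_q,\ \min_{C\ni p,q}\ell_C\Big\},$$

and let $d$ be the resulting shortest-path metric. For $p,q\in C$,

$$d(p,q)\le\ell_C,\qquad d(p,q)\le b_p+b_q,\qquad b_p\le b_q+\ell_C.\tag{5}$$

Also $b_p\le\ell_p$ for every resource pixel.

Suppose that $f(\mathbf x)<\infty$. If adjacent pixels have different labels, then one is background, and every clique containing both is nonconstant. Following a shortest path from any $p$ to any $q$ thus gives a multiset of resources, of total length $d(p,q)$, whose indicators sum to at least $[x_p\ne x_q]$. This multiset does not depend on $\mathbf x$.

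Hence every split has computable *loads* $L_a\ge0$ with

$$\mathrm{err}(\mathbf x)\le\sum_aL_as_a(\mathbf x),\qquad
\sum_aL_a\ell_a=2\sum_{q\in Z}c_q\,d(q,\pi(q))+2\kappa\sum_{C\in\mathcal G}w_C\ell_C.\tag{6}$$

**Lemma A.1** *If the lengths are within a factor $\Phi$ of each other, one can compute a split with $\sum_aL_a\ell_a\le\delta\Lambda$. It satisfies property 1 of Proposition 3.2 with $k=O(\kappa^2\delta^{-2}\log^6(n\Phi))$.*

*Proof of Proposition 3.2 from the lemma.* We use multiplicative weights. Let $\nu=n^{O(1)}$ be the number of resources, and start with weights $y_a=1$. In each of $t=\lceil2\nu\ln(2\nu)\rceil$ rounds, apply Lemma A.1 with

$$\ell_a=\frac{y_a/\sum_{a'}y_{a'}+1/\nu}{\mathrm{cap}(a)}.$$

Here $\Lambda=2$ and $\Phi\le2\nu W$. Put $e_a=L_a/\mathrm{cap}(a)$. The lemma bounds the $y$-weighted mean of $e_a$ by $2\delta$, and each $e_a$ by $\omega=2\delta\nu$. Multiply each $y_a$ by $1+e_a/\omega$.

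The total weight ends at most $\nu\exp(t/\nu)$. Since $1+z\ge2^z$ on $[0,1]$, the average of each $e_a$ over the rounds is at most

$$\frac{\omega}{\ln2}\Big(\frac{\ln\nu}{t}+\frac1\nu\Big)\le5\delta.$$

By (4) and (6), the average of $\mathrm{err}(\mathbf x)$ over the $t$ splits is at most $5\delta f(\mathbf x)$. ∎

The rest of this supplement proves Lemma A.1.

#### A.2 A Hierarchy of Solid and Erasable Clusters

Write $H_n=\sum_{j\le n}1/j$.

**Lemma A.2** *For $\Delta>0$ one can compute a partition of $\mathcal P$, with each part marked solid or erasable, such that:*

1. *Every part has $d$-diameter at most $\Delta$.*
2. *Adjacent solid pixels lie in the same part.*
3. *The sum of $u_p(0)$ over erasable pixels and of $w_C$ over cliques not contained in a part is at most $32H_n\Lambda/\Delta$.*

*Proof.* Put $\hat b_p=\min\{b_p,\Delta/4\}$ and $d_z^\pm(p)=d(z,p)\pm\hat b_p$. Choose $\rho$ uniformly in $[\Delta/8,\Delta/4]$, and independently order all pixels at random.

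A pixel $z$ *captures* $p$ if $d_z^-(p)\le\rho$. The *center* of $p$ is the first $z$ that captures it. Mark $p$ solid if its center has $d_z^+(p)<\rho$, and erasable otherwise. A part consists of the pixels with the same center and mark.

Each pixel is within $\Delta/2$ of its center, which gives 1. A solid pixel has $\hat b_p=b_p$. If $p,q$ are adjacent and solid, and $z$ is the center of $p$, then (5) gives $d_z^-(q)\le d_z^+(p)<\rho$. So the center of each captures the other, which gives 2.

Fix $p$, and list the pixels $z_1,z_2,\dots$ by increasing $d_z^-(p)$. For $p$ to be erasable with center $z_j$, the radius must lie in an interval of length $2\hat b_p$. Also $z_j$ must precede $z_1,\dots,z_{j-1}$, which has probability $1/j$. Thus $p$ is erasable with probability at most $16H_n\hat b_p/\Delta$.

Fix $C$, and list the pixels by increasing $\min_{p\in C}d_z^-(p)$. Suppose that $z_j$ is the first in the random order to capture a pixel of $C$, and that $C$ is not contained in a part. Then $\rho$ lies between the extremes of $d_{z_j}^-$ on $C$, or between those of $d_{z_j}^+$. By (5), each interval has length at most $2\ell_C$. Again $z_j$ must precede $z_1,\dots,z_{j-1}$. So the total probability is at most $32H_n\ell_C/\Delta$, and 3 holds in expectation.

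Only polynomially many radii behave differently. For each, fix the order by conditional expectations. These are computable because the fate of a pixel or clique is decided by the first center that captures any of it. ∎

Scale the lengths so that the smallest is 2, and put $J=\lceil\log_2(2n\Phi)\rceil$. Distinct pixels are then at distance between 2 and $2^J$. Apply Lemma A.2 with $\Delta=2^j$ for $j=0,\dots,J-1$.

At level $i\in\{0,\dots,J\}$, a pixel is *erasable* if some partition $j\ge i$ marks it so, and *solid* otherwise. A clique is *broken* if some partition $j\ge i$ divides it. There are two kinds of clusters at level $i$:

- *Solid clusters* are the components of the solid pixels under adjacency.
- *Erasable clusters* are the components of the erasable pixels under sharing an unbroken clique.

An unbroken clique lies in one cluster. It follows that the clusters of level $i$ refine those of level $i+1$, so all clusters form a tree. Its root is the solid cluster $\mathcal P$, and ancestors of solid clusters are solid.

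A cluster of level $i<J$ lies in one part of partition $i$. Thus every cluster of level $i$ has diameter at most $2^i$, and the leaves are single pixels.

For an erasable cluster $Y$ of level $i$, let $\partial Y$ be the set of cliques that meet $Y$ without lying in it. These cliques are broken. Define the *price*

$$\mathrm{pr}(Y)=\frac{2^i}{\Lambda}\Big(\sum_{p\in Y}u_p(0)+\sum_{C\in\partial Y}w_C\Big)+\frac1\Lambda\sum_{C\subseteq Y}w_C\ell_C+\frac{|Y|}{n}.$$

Over one level, the first terms sum to at most $r2^i\sum_{j\ge i}32H_n2^{-j}\le64rH_n$. The second and third terms each sum to at most 1. So all prices together sum to at most $T=66rH_nJ$.

#### A.3 Few Clusters Are Heavy

Fix $\eta>0$, to be chosen below, and put $\gamma=2g+r$.

An erasable cluster is *heavy* if its price exceeds $\eta$, and *light* otherwise. An *atom* is a light erasable cluster with no light erasable proper ancestor. Atoms are pairwise disjoint.

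For a solid cluster $X$, let $\varphi(X)$ be the total price of the atoms that are disjoint from $X$ and adjacent to it. Call $X$ *heavy* if $\varphi(X)>\gamma\eta$ or $|X|>n/2$, and *light* otherwise.

**Lemma A.3** *There are at most $k=(J+2)(T/\eta+1)$ heavy clusters.*

*Proof.* At most $T/\eta$ erasable clusters are heavy. On each level, at most one cluster has more than $n/2$ pixels. It remains to count the solid clusters $X_1,\dots,X_s$ of one level $i$ with $\varphi>\gamma\eta$.

An atom counted in $\varphi(X_j)$ contains a neighbor $q\notin X_j$ of $X_j$, and $q$ is erasable at level $i$. The atom either has level at least $i$ or lies in the level-$i$ cluster of $q$. In both cases all its pixels are erasable at level $i$, so it is disjoint from $X_1,\dots,X_s$.

In the incidence graph, contract each $X_j$ together with the cliques meeting it, and each such atom together with the cliques inside it. These sets are connected and disjoint. So the bipartite adjacency graph between the $X_j$ and these atoms has no $K_h$ minor.

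Apply Mader's bound to the subgraph on the $X_j$ and the atoms of degree above $g$. This gives $\sum_Y\max\{\deg Y-g,0\}\le gs$. Therefore

$$\gamma\eta s\le\sum_j\varphi(X_j)=\sum_Y\mathrm{pr}(Y)\deg Y\le gT+g\eta s,$$

and $s\le T/\eta$. ∎

Start at the root, which is heavy, and repeatedly replace heavy clusters of positive level by their children. This ends in a partition of $\mathcal P$ into a set $R$ of heavy single pixels and some light clusters, which we call *final*.

Every final cluster has a heavy parent, and final erasable clusters are atoms. No two final solid clusters are adjacent. Otherwise the one of higher or equal level would, as a component of solid pixels, contain the other.

Define a bipartite graph $\Gamma$ between the final atoms and *hubs* of two kinds:

- Each final solid cluster is a hub, joined to the final atoms adjacent to it.
- Each clique that meets no final solid cluster and lies in no final atom is a hub, joined to the final atoms it meets.

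The contractions in Lemma A.3 show that $\Gamma$ is a minor of the incidence graph. The neighbors of any hub have total price at most $\gamma\eta$. Give each cluster its number of pixels as its *mass*, and each clique hub mass 0. Every hub has mass at most $n/2$.

#### A.4 A Cheap Separator

**Lemma A.4** *Let $\alpha\in(0,1]$ and $Q=\lceil2\log_{1+\alpha}(nT)\rceil+3$. One can compute a set $\mathcal Z$ of final atoms, of total price at most $\alpha T+2h^2Q\gamma\eta$, such that every component of $\Gamma-\mathcal Z$ has mass at most $n/2$.*

*Proof.* Maintain $\mathcal Z$ and a family of disjoint, connected, pairwise adjacent *branch sets*. Both start empty. There are always fewer than $h$ branch sets, since $\Gamma$ has no $K_h$ minor.

Suppose that removing $\mathcal Z$ and the branch sets leaves a component $U$ of mass above $n/2$. Discard the branch sets with no neighbor in $U$. The set $U$ remains a component. Run breadth-first search in $U$ from any node. Its layers alternate between atoms and hubs.

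*Case 1: there are fewer than $Q$ atom layers.* Take the start node and its search paths to a neighbor of each branch set. Add their union, which has at most $2hQ$ nodes, as a new branch set.

*Case 2: there are at least $Q$ atom layers.* Let $a_1,\dots,a_Q\ge1/n$ be the prices of the first $Q$. Prefix sums lie in $[1/n,T]$, so at most $1+\log_{1+\alpha}(nT)$ indices have $a_j>\alpha\sum_{i<j}a_i$. The same holds for suffix sums. Hence some $j$ satisfies

$$a_j\le\alpha\min\Big\{\sum_{i<j}a_i,\ \sum_{i>j}a_i\Big\}.$$

Add this layer to $\mathcal Z$.

In both cases the next $U$, if there is one, is a proper subset of the present one. So the process terminates. In Case 2, the next $U$ avoids all earlier layers or all later layers. Charge $a_j$ to the atoms on that side. No atom is charged twice, so these steps cost at most $\alpha T$.

At the end, add to $\mathcal Z$ every atom in a branch set and every neighbor of a hub in a branch set. This costs at most $2h^2Q\gamma\eta$. Those hubs become isolated, and all other components already have mass at most $n/2$. ∎

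*Proof of Lemma A.1.* Set

$$\beta=\frac{\delta}{16\kappa r},\qquad\alpha=\frac{\beta}{2T},\qquad\eta=\frac{\beta}{4h^2Q\gamma}.$$

Then $\mathcal Z$ has price at most $\beta$. Since $T=O(J^2)$ and $Q=O(J^3/\beta)$, Lemma A.3 gives $k=O(\kappa^2\delta^{-2}J^6)$.

The cells are the atoms of $\mathcal Z$ and the single pixels of $R$. Their union $Z$ has at most $\beta n+k\le n/16+k$ pixels.

Group the components of $\Gamma-\mathcal Z$ into two sides of mass at most $2n/3$. To do so, add them to one side in decreasing order of mass until it reaches $n/3$ or none remain. Let $A$ and $B$ be the pixels of the two sides. Every clique lies in a final atom or belongs to a hub. Its pixels outside $Z$ thus lie in one component, so it cannot meet both $A$ and $B$.

Choose one pixel in each heavy cluster. The port of an atom is the chosen pixel of its parent, and each pixel of $R$ is its own port. There are at most $k$ ports.

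Pixels of $R$ contribute nothing to $\sum_aL_a\ell_a$ in (6). An atom $Y$ of level $i$ is within distance $2^{i+1}$ of its port, so it contributes at most

$$2^{i+2}\Big(\sum_{p\in Y}u_p(0)+\kappa r\sum_{C\in\partial Y}w_C\Big)+2\kappa\sum_{C\subseteq Y}w_C\ell_C\le4\kappa r\Lambda\,\mathrm{pr}(Y).$$

The total is at most $4\kappa r\beta\Lambda\le\delta\Lambda$. ∎

### B Proof of Proposition 4.2

Vertex cover is APX-hard on cubic graphs [1]. Take a cubic graph with vertices $1,\dots,s$ and edges $e_1,\dots,e_t$. Describe pixel $(x,y)$ by the coordinates $(\xi,\zeta)=(x+y,x-y)$, in a rectangle of polynomial size that contains all crossings and special pixels below.

The *wire* of vertex $i$ contains the line $\zeta=10i$. For $e_j=\{i,i'\}$, add the line $\xi=12j+1$ to wire $i$ and the line $\xi=12j+7$ to wire $i'$. Each wire is 8-connected. Different wires are disjoint, because $\xi$ and $\zeta$ have equal parity.

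Add special pixels $a_j=(12j+3,-5)$ and $a'_j=(12j+5,-5)$. They are neighbors. The only wire next to $a_j$ is wire $i$, and the only wire next to $a'_j$ is wire $i'$.

Allow labels $\{0,1\}$ on wires, $\{0,2\}$ on each $a_j$, $\{0,3\}$ on each $a'_j$, and only 0 elsewhere. Background costs 1 on special pixels and on one pixel per wire. Other allowed labels cost 0. Give edges within a wire a prohibitively large weight, and all other edges positive weights of total less than 1.

In a labeling of low energy every wire is constant. Such a labeling is feasible exactly when its background wires and special pixels form a vertex cover of the graph with each edge subdivided twice. Its energy exceeds the size of that cover by less than 1.

The subdivision increases the minimum cover by exactly $t$, and the original minimum is at least $t/3$. A constant approximation gap is therefore preserved. ∎

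### C Proof of Theorem 4.3

We use amenability, as in Roe's work on warped cones [21]. Call two pixels *linked* if they are neighbors or form a pair of some $\mathcal S^i$. Each pixel has at most $m+8$ links. Put $\theta=\varepsilon/(4(m+8))$.

The isometry group of the plane is solvable of derived length at most 3. So the free solvable group of that length, on generators $s_1,\dots,s_m$, maps to it by $s_i\mapsto\sigma_i$. Solvable groups are amenable. By Følner's theorem [11], this free solvable group has a finite nonempty subset $F$ with $|Fs_i\triangle F|\le\theta|F|/2$ for all $i$. The set $F$ depends only on $m$ and $\varepsilon$.

Let $\sigma$ be the image of a uniform element of $F$, and let $\xi$ be uniform in $[0,L]^2$ with $L=\lceil12/\theta\rceil$. Let $\mu_p$ be the distribution of $\lfloor\sigma p+\xi\rfloor\in\mathbb Z^2$.

Replacing $\sigma$ by $\sigma\sigma_i$ changes its distribution by at most $\theta/4$ in total variation. Shifting $\xi$ by a vector of length at most 2 changes its distribution by at most $3/L\le\theta/4$. Hence linked pixels satisfy $\|\mu_p-\mu_q\|_1\le\theta$. Each point lies in the support of $O(|F|L^2)$ of these distributions.

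As in [15], repeatedly draw a uniform point $z$ from the union of the supports and a uniform $\tau\in[0,1]$. Assign to $z$ all unassigned pixels with $\tau<\mu_p(z)$. The resulting classes have size $O(|F|L^2)$, and linked pixels are separated with probability at most $\theta$.

Call a pixel a *border pixel* if it is linked to another class, and force all border pixels to background. All terms between classes now vanish. Solve each class by exhaustive search.

To bound the result, take an optimum $\mathbf x^*$. Erase every border pixel $p$. If $x_p^*=i\neq0$ and the partner of $p$ in $\mathcal S^i$ also has label $i$, erase that partner too. A pair of $\mathcal S^i$ with both labels $i$ is erased entirely or not at all, so the shape term does not increase.

Each pixel is erased with probability at most $2(m+8)\theta=\varepsilon/2$. Erasing it adds at most $u_p(0)+\sum_qw_{pq}$. The expected increase is thus at most $\varepsilon E_0$, and the algorithm does at least as well as this labeling. ∎

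### D Proof of Theorem 4.4

We extend the distance relaxation of node multiway cut [12]. Let $a_p$ be the common object cost, with $a_p=0$ on scribbles. Solve the linear program

$$\min\ \sum_p\big(u_p(0)b_p+a_p(1-b_p)\big)+\sum_{pq}w_{pq}\ell_{pq}$$

subject to $b_p\in[0,1]$ and $|b_p-b_q|\le\ell_{pq}\le b_p+b_q$. Also require $\ell$-distance at least 2 between scribbles of different objects. Infinite costs fix the corresponding $b_p$, so $b_p=0$ on scribbles. Any feasible labeling gives a solution of equal cost, with $b_p=[x_p=0]$ and $\ell_{pq}=|b_p-b_q|$.

Let $D_p$ be the distance from $p$ to the nearest scribble, capped at 1. Then $b_p\le D_p\le1$. Choose $\theta$ uniformly in $(0,1)$, and label $p$ as follows:

- If $D_p+b_p<\theta$, use the label of its nearest scribble.
- If $D_p-b_p>\theta$, use label 1.
- Otherwise use background.

Pixels of the first two kinds are never adjacent, because $|D_p-D_q|\le b_p+b_q$. Adjacent pixels of the first kind have nearest scribbles at distance less than $2\theta<2$, so they receive the same label. Hence no two objects touch, and scribbles keep their labels.

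Pixel $p$ is background with probability between $b_p$ and $2b_p$. An edge is cut with probability at most

$$|(D_p-b_p)-(D_q-b_q)|+|(D_p+b_p)-(D_q+b_q)|\le2\ell_{pq}.$$

The expected energy is therefore at most $2f^*$. Trying one $\theta$ in each interval between consecutive breakpoints makes the algorithm deterministic. ∎
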